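# LEARNING ENTROPY SOLUTIONS FROM ONE-STEP STATISTICS: OPTIMAL SAMPLERS AND OPTIMAL MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned finite-volume solvers are fitted to consecutive coarse states and then iterated on their own output. We ask whether such rollouts converge under refinement when the population loss is minimized exactly. The domain is periodic, the horizon is fixed, and the receptive field is unrestricted. Training times are either geometrically distributed or supplied to the model.

The answer depends on the loss. Suppose the data are bounded entropy solutions of a system of balance laws in any dimension, with snapshots in a fixed compact subset of $L^1$, observed with accuracy $\delta$ over $n$ steps. If $\delta^2n\log n\to0$, rollouts of the optimal one-step *sampler* are almost surely strongly precompact, and every limit is an entropy solution. No stability, conservation, or entropy constraint is placed on the model. For Lipschitz-stable data of uniformly bounded variation in dimension $d$, with $\delta=O(h)$ and $n=O(1/h)$, the expected $L^1$ error is $O(h^{1/(d+2)})$. Exact point values of linear advection attain this exponent. In contrast, we construct one ensemble of Burgers entropy solutions for which the optimal time-independent *mean-squared-error* predictor converges to an expansion shock along a sequence of meshes, with probability close to one.

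## 1 INTRODUCTION

Convergence proofs for finite-volume schemes rest on properties that the designer supplies: conservation, compactness, and a discrete entropy inequality (Lax & Wendroff, 1960). A learned solver is instead specified by its data and its loss. The Finite-Volume Graph Neural Operator (FV-GNO) of Anonymous (2027) is a clear example. It learns effective interface states from observed states alone, with one update per observation interval. Its analysis identifies the training target as a conditional mean, proves local balance, and gives exact predictions for a family of waves until they reach a cell face. It leaves open whether learning this target perfectly gives a convergent solver.

The difficulty is that a coarse state does not determine its successor. For a solution of bounded variation, observation on a mesh of width $h$ discards information of size $O(h)$ in $L^1$. A model without memory suffers this loss at each of $O(1/h)$ steps, so the usual error estimate is $O(1)$ at every resolution.

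We show that this estimate is attained by the conditional mean, and that it is too pessimistic for the conditional distribution. A model that samples the next state behaves as if it repeatedly replaced the true solution by another solution with the same observation. The newly drawn solutions generate a martingale. The discarded solutions are correlated with the past, but they obey the same exponential bound by an argument in reversed time. The replacement errors therefore accumulate as the square root of the number of steps in each Lipschitz observable. No mixing or separation of time scales is needed.

The results concern population optima with unrestricted receptive fields, under the protocols of Section 3.2.

- **Entropy solutions from one-step supervision.** For any system in any dimension, compact and sufficiently accurate data give sampled rollouts whose limits are entropy solutions (Theorem 4.1). The observations need not be conservative. For cell averages at a fixed Courant number, uniform $L^2$ Besov regularity above $1/4$ suffices.
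- **A sharp rollout error.** For Lipschitz-stable data of bounded variation with $O(h)$ observation error and $O(1/h)$ steps, the worst-case error has order $h^{1/(d+2)}$ (Theorems 4.2 and 5.1). The upper bound persists with high probability when the excess one-step log-loss is $o(h)$ (Proposition 4.3).
- **Failure of mean-squared training.** For Burgers' equation, the exact time-independent minimizer can preserve an expansion shock. We give examples for multi-step training, for small input noise, and for a fixed ensemble under refinement (Theorem 5.2).

## 2 RELATED WORK

**Convergence of prescribed and learned schemes.** The Lax–Wendroff theorem assumes that the scheme is conservative and that its solutions converge. Nonconservative schemes can have wrong limits (Hou & LeFloch, 1994). Glimm (1965) showed that random sampling can replace exact conservation in a particular scheme. Analyses of neural finite-volume methods control how errors propagate through the learned scheme (Lichtlé et al., 2026; Baba et al., 2026). Our hypotheses concern only the data and the one-step loss.

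**Closure, memory, and generative prediction.** Cell averages do not determine the exact flux (Nasser & Adcroft, 2026), and memory can improve prediction at fixed resolution (Buitrago Ruiz et al., 2024; Armegioiu, 2026). Molinaro et al. (2024) explain why generative models recover statistics that mean-squared training suppresses. Spitzer et al. (2026) study the memory error caused by repeated conditioning on coarse states. Brolly (2026) argues that chaotic closures need both randomness and trajectory-based training. That work concerns fixed resolution and long times, whereas we refine the observations over a fixed interval.

The chain we study is a form of Ulam's approximation (Ulam, 1960). Markov closures are known to reproduce one-time statistics (Gyöngy, 1986; Langford & Moser, 1999). We know of no earlier proof that their individual paths satisfy entropy inequalities in the limit for general ensembles, or of a sharp pathwise rate in this setting.

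**Forward and backward martingales.** The mechanism of Lemma A.1 is due to Lyons & Zheng (1988). Naor et al. (2006) developed its discrete form to prove Markov-type inequalities. The closest earlier application is by Legoll et al. (2017), who obtain pathwise coarse-graining estimates for reversible diffusions under a conditional spectral-gap assumption. Our dynamics are irreversible and nonstationary; only the replacement step is reversible. Related square-root gains appear in temporal-difference learning (Tsitsiklis & Van Roy, 1999) and for the upwind scheme (Delarue & Lagoutière, 2011). Our lower bound adapts the hypercube walk, the standard obstruction to Markov type (Ball, 1992) in $L^1$.

## 3 METHOD

### 3.1 ENTROPY SOLUTIONS AND OBSERVATIONS

On the unit torus $\mathbb T^d$, consider

$$\partial_tu+\nabla\cdot F(u)=S(x,u).\tag{1}$$

States lie in a compact convex set $\mathcal V\subset\mathbb R^m$, and $F$ and $S$ are continuous. Fix a countable family of entropy pairs $(\eta,q)$, with $\eta$ of class $C^2$ near $\mathcal V$ and $q$ continuous. The family includes the pairs $(\pm u_i,\pm F_i)$. For each pair and each smooth $\varphi\ge0$, put

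$$E(v)=\int\varphi\,\eta(v)\,dx,\qquad B(v)=\int\big[\nabla\varphi\cdot q(v)+\varphi\,\nabla\eta(v)\cdot S(x,v)\big]dx.$$

An *entropy solution* is a continuous path in $L^1(\mathbb T^d;\mathcal V)$ that satisfies

$$E(u(t))-E(u(s))\le\int_s^tB(u(r))\,dr\qquad(s<t)\tag{2}$$

for all these choices. The linear pairs give the weak form of Eq. (1).

Fix a horizon $T$ and an observation interval $\tau=T/n$. An *ensemble* is a random entropy solution $u$ together with observations $Y_0,Y_1,\dots$, which are piecewise-constant fields on a finite mesh. It has *accuracy* $\delta$ if

$$\|Y_k-u(k\tau)\|_1\le\delta\qquad\text{for all }k.\tag{3}$$

The observations may be cell averages or point values, and may be rounded or noisy. Their errors may be biased and correlated in time.

### 3.2 ONE-STEP TRAINING

A training example is a pair $(Y_J,Y_{J+1})$, where the index $J$ is independent of the trajectory. We consider two protocols.

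**Pooled training.** Trajectories are defined for all $t\ge0$, and

$$\mathbb P(J=j)=(1-\beta)\beta^j,\qquad\beta=\frac n{n+1}.$$

The mean training time is $T$. The model does not see $J$.

**Clocked training.** Trajectories need only be defined on $[0,T]$. The index is uniform on $\{0,\dots,n-1\}$ and is supplied to the model as part of the observation.

Mean-squared error is minimized by the *optimal mean*, and a strictly proper probabilistic score is minimized by the *optimal sampler*:

$$G_*(y)=\mathbb E[Y_{J+1}\mid Y_J=y],\qquad P_*(y,\cdot)=\operatorname{Law}(Y_{J+1}\mid Y_J=y).\tag{4}$$

### 3.3 AUTOREGRESSIVE PREDICTION

Draw a test trajectory $u$ from the ensemble. The sampled rollout is

$$\widehat Y_0=Y_0,\qquad\widehat Y_{k+1}\sim P_*(\widehat Y_k,\cdot).\tag{5}$$

It receives no further information about $u$. We write $\widehat Y(t)=\widehat Y_{\lfloor t/\tau\rfloor}$.

For exact cell averages and $S=0$, every sampled increment has zero total. On a connected mesh it is therefore a sum of paired face exchanges (Anonymous, 2027, Theorem A.4). In that case Eq. (5) is a finite-volume update with random fluxes, which may depend on the entire current state.

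## 4 THEORETICAL ANALYSIS

The statements in this section hold under either protocol. Appendix A contains the proofs.

**Sampled rollouts inherit the entropy inequalities.**

**Theorem 4.1** (Entropy limits)**.** *Let $\mathcal K\subset L^1(\mathbb T^d;\mathcal V)$ be compact. For each $n$, take an ensemble whose snapshots $u(t)$ all lie in $\mathcal K$. Assume one of the following.*

*(i) The accuracies satisfy $\delta_n^2\,n\log n\to0$.*

*(ii) The observations are exact averages over cells of diameter at most $h_n$, they satisfy $\|Y_k-u(k\tau)\|_2\le\gamma_n$, and $(h_n^2+\gamma_n^2)^2\,n\log n\to0$.*

*Then, almost surely and however the runs for different $n$ are coupled, every subsequence of the rollouts has a further subsequence that converges in $L^1$, uniformly on $[0,T]$. Each limit is an entropy solution, and its initial datum is the limit of the test initial data.*

If the same test trajectory is used for every $n$ and is the only entropy solution with its initial datum, the whole sequence converges to it.

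Condition (i) holds when $\delta=O(h)$ and $n=O(1/h)$, even if the observations have no conserved total. Apart from the logarithm it cannot be weakened: Appendix A.5 gives a counterexample with $\delta^2n=1$.

Condition (ii) allows rougher data. On uniform grids with $n\asymp1/h$, it holds, together with compactness, whenever

$$\|u(t,\cdot+z)-u(t)\|_2\le C|z|^s\qquad\text{uniformly, for some }s>\tfrac14.$$

This includes the Kolmogorov exponent $s=1/3$. It applies, for example, to any ensemble of multidimensional compressible Euler solutions with this regularity whose states stay in a compact convex set of positive density and pressure. The theorem assumes that such data are given. It does not require the equation to be well posed.

**Stable data give a quantitative error bound.** Call an ensemble *$L$-stable* if any two of its trajectories satisfy

$$\|u(t+r)-\tilde u(t'+r)\|_1\le L\|u(t)-\tilde u(t')\|_1\qquad(t,t'\ge0,\ 0\le r\le T).\tag{6}$$

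Under clocked training, only $t=t'$ and $t+r\le T$ are required.

**Theorem 4.2** (Rollout error)**.** *Let an ensemble be $L$-stable with accuracy $\delta$. Suppose its snapshots can be covered by $\mathcal N(\varepsilon)$ balls of radius $\varepsilon$ in $L^1$. For $0<p<1$, with probability at least $1-p$,*

$$\max_{k\le n}\|\widehat Y_k-u(k\tau)\|_1\le\delta+2\varepsilon+L\delta\sqrt{8n\log\frac{5n^{3/2}\mathcal N(\varepsilon)}p}.\tag{7}$$

*In particular, suppose all snapshots have total variation at most $V$, and that $\delta\le C_0h$ and $n\le C_0/h$ with $h\le1/2$. Then*

$$\mathbb E\max_{k\le n}\|\widehat Y_k-u(k\tau)\|_1\le C\,h^{1/(d+2)},\tag{8}$$

*where $C$ depends only on $d,\mathcal V,V,L$, and $C_0$.*

The bound is uniform over the law of the data. For scalar conservation laws with $C^1$ flux and bounded initial variation, stability holds with $L=1$ and the variation does not increase (Kružkov, 1970). This covers nonconvex fluxes in every dimension.

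Under clocked training, the stability and variation hypotheses also hold for one-dimensional strictly hyperbolic systems of conservation laws with genuinely nonlinear or linearly degenerate fields. The data must be close to a constant and have sufficiently small variation, depending on $T$. This follows from the Lipschitz semigroup theorem of Bressan et al. (1999) and finite propagation speed.

**Small excess log-loss preserves the guarantees.** For a learned kernel $P$, let

$$\kappa=\mathbb E\,\mathrm{KL}\big(P_*(Y_J,\cdot)\,\|\,P(Y_J,\cdot)\big).$$

When the expected log-losses exist, $\kappa$ is the excess loss on true one-step pairs.

**Proposition 4.3** (Imperfect training)**.** *The rollouts of $P$ and $P_*$ from the same test trajectory can be coupled to agree for all $n$ steps with probability at least $1-\sqrt{en\kappa/2}$.*

Thus Eq. (7) holds for $P$ with that additional failure probability. No assumption is made about the behavior of $P$ away from the training distribution. The proof is a chain-rule argument of the kind used for log-loss imitation learning (Foster et al., 2024).

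## 5 EXACTLY SOLVABLE TEST CASES

### 5.1 POINT VALUES AND CELL AVERAGES

**Theorem 5.1** (Sharp exponent)**.** *Consider $\partial_tu+\partial_{x_1}u=0$ on $\mathbb T^d$, with a uniform grid of width $h$, $\tau=h/2$, $T=1$, and either protocol.*

*(a) Let $h=M^{-(d+2)}$ for an integer $M\ge3$. There is an ensemble with values in $[0,3]$ and variation at most $8d$, observed through exact point values with accuracy $5dh$, for which*

$$\mathbb E\|\widehat Y_n-u(1)\|_1\ge\tfrac1{10}h^{1/(d+2)}.$$

*(b) Every ensemble with variation at most $V$, observed through exact cell averages, has $\max_{k\le n}\|\widehat Y_k-u(k\tau)\|_1\le C_dVh^{1/2}$ almost surely.*

Part (a) shows that Eq. (8) is sharp. Together, the two parts separate the observation types used by FV-GNO on regular and irregular meshes. For this equation, cell averages have a strictly better worst-case rate than point values of the same order of accuracy.

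### 5.2 DOES MEAN-SQUARED TRAINING CONVERGE?

Consider Burgers' equation $\partial_tu+\partial_x(u^2/2)=0$ on the circle $[-\frac12,\frac12]$. Use pooled training, exact cell averages, $T=1/4$, and $h=1/N$ with $N\ge4$ even. The profile $U(x)=\operatorname{sign}x$ is a stationary weak solution with an expansion shock at the origin. The entropy solution with this datum opens a fan and lies at distance $1/4$ from $U$ at time $T$.

For a deterministic map $G$, define the $R$-step loss

$$\mathcal L_R(G)=\sum_{j=1}^R\mathbb E\|G^j(Y_J)-Y_{J+j}\|_2^2.$$

**Theorem 5.2** (An optimally learned expansion shock)**.** *There are ensembles of entropy solutions with $|u|\le\sqrt2$ and variation at most $8$ that have the following properties.*

*(a) Fix $R\ge1$ and let $\tau=h/(32R)$. For each $N$ there is an ensemble of two trajectories, both with $Y_0=U$, such that $\mathcal L_R$ attains its minimum and every minimizer satisfies $G(U)=U$.*

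*(b) In (a), take $R=1$ and add independent Gaussian noise of standard deviation $\sigma$ to each cell of the training input. There is $\sigma_0>0$, independent of $N$, such that for $0<\sigma\le\sigma_0$ the rollout of the continuous minimizer from $U$ stays within $Ch^{1/2}$ of $U$ in $L^1$ forever.*

*(c) For every $\epsilon_0>0$ there is a single law of entropy solutions, independent of the mesh, that assigns probability at least $1-\epsilon_0$ to the datum $U$. On every mesh $h=4^{-j}$, $j\ge1$, with $\tau=h/32$, the rollout of $G_*$ from $U$ stays within $h$ of $U$ in $L^1$ forever.*

*In each case, the error of this rollout at time $T$ tends to $1/4$.*

In (a) and (c), the rollout visits only states that have positive training probability, so the failure does not come from extrapolation. The optimal increments have zero total, so paired assembly does not prevent it. On the same data, the optimal sampler converges at rate $h^{1/3}$ by Theorem 4.2.

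## 6 CONCLUSION

At the population optimum, one-step supervision on compact and accurate entropy-solution data yields entropy solutions in the limit, provided the model samples its prediction. For stable data of bounded variation with first-order observations, the worst-case rate is $h^{1/(d+2)}$. Predicting the conditional mean can instead give the wrong weak solution.

These results evaluate the training objective. We do not prove that a network with a fixed receptive field, trained on finitely many examples, reaches the excess loss required by Proposition 4.3. We also leave open whether cell averages give the rate $h^{1/2}$ for nonlinear scalar laws, and whether the regularity threshold $1/4$ is sharp.

# A THEORY: CONSTRUCTIONS AND PROOFS

### A.1 REPLACEMENT OF THE HIDDEN TRAJECTORY

Consider pooled training first. Let $\omega$ denote a trajectory together with its observations, an element of a standard Borel space. A *hidden state* is a pair $x=(\omega,j)$. Its snapshot, observation, and shift are

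$$v(x)=u_\omega(j\tau),\qquad Y(x)=Y_j(\omega),\qquad\theta x=(\omega,j+1).$$

Let $\pi$ be the law of $(\omega,J)$ and $\pi_0$ the law of $(\omega,0)$. The geometric weights give

$$\pi=(1-\beta)\pi_0+\beta\,\theta_\#\pi,\qquad\text{so}\qquad\pi_0\le(n+1)\pi,\quad\theta_\#\pi\le\beta^{-1}\pi.\tag{9}$$

Start from the test trajectory, $X_0=(\omega,0)$, and define

$$X_k'\sim\pi\big(\cdot\mid Y=Y(X_k)\big),\qquad X_{k+1}=\theta X_k'.\tag{10}$$

Then $\widehat Y_k=Y(X_k)$ is the rollout (5), with the correct joint law with the test trajectory.

The replacement $X_k\mapsto X_k'$ preserves the order of measures and sends $f\pi$ to $\mathbb E_\pi[f\mid Y]\,\pi$. With Eq. (9), this shows that all the variables in Eq. (10) have laws absolutely continuous with respect to $\pi$. The choice of conditional laws on null sets is therefore irrelevant, and $Y(X_k')=Y(X_k)$ almost surely.

**Lemma A.1** (Accumulated replacement error)**.** *Let $1\le\ell\le n$, and let $g_0,\dots,g_{\ell-1}$ be bounded measurable functions. Suppose $|g_k(x)-g_k(x')|\le2\alpha$ whenever $Y(x)=Y(x')$. Then*

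$$\mathbb P\left(\Big|\sum_{k<\ell}\big[g_k(X_k')-g_k(X_k)\big]\Big|\ge z\right)\le5\sqrt n\,\exp\Big(-\frac{z^2}{8n\alpha^2}\Big).\tag{11}$$

*Proof.* Put $f_k=g_k-\mathbb E_\pi[g_k\mid Y]$. Given $Y$, this function has mean zero and takes values in an interval of length $2\alpha$. Hoeffding's lemma gives

$$\mathbb E_\pi[e^{sf_k}\mid Y]\le e^{s^2\alpha^2/2}\qquad(s\in\mathbb R).\tag{12}$$

Since $X_k$ and $X_k'$ have the same observation, the sum in Eq. (11) equals $\Sigma'-\Sigma$, where

$$\Sigma'=\sum_{k<\ell}f_k(X_k'),\qquad\Sigma=\sum_{k<\ell}f_k(X_k).$$

**1. The drawn states.** Given the past, $X_k'$ has law $\pi(\cdot\mid Y=Y(X_k))$. Successive conditioning in Eq. (12) gives $\mathbb Ee^{s\Sigma'}\le e^{ns^2\alpha^2/2}$.

**2. The discarded states.** Define the weighted measures

$$\nu_k(A)=\mathbb E\Big[\exp\Big(s\sum_{i<k}f_i(X_i)\Big)\mathbf 1_{\{X_k\in A\}}\Big].$$

We obtain $\nu_{k+1}$ from $\nu_k$ by multiplying by $e^{sf_k}$, replacing, and shifting. Suppose $\nu_k\le C\pi$. After the first two operations the measure is at most

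$$C\,\mathbb E_\pi[e^{sf_k}\mid Y]\,\pi\le Ce^{s^2\alpha^2/2}\pi.$$

By Eq. (9), the shift costs a factor $\beta^{-1}$. Since $\nu_0\le(n+1)\pi$ and $\beta^{-n}\le e$, taking the total mass of $\nu_\ell$ gives

$$\mathbb Ee^{s\Sigma}\le e(n+1)\,e^{ns^2\alpha^2/2}.$$

**3. Combination.** By Cauchy–Schwarz,

$$\mathbb Ee^{s(\Sigma'-\Sigma)}\le\sqrt{e(n+1)}\,e^{2ns^2\alpha^2}.$$

Apply Markov's inequality with $s=\pm z/(4n\alpha^2)$, and use $2\sqrt{e(n+1)}\le5\sqrt n$. □

**Clocked training.** Extend each trajectory and its observed field as constants after time $T$, and append the index to every observation. For $k<n$, the pooled kernel of this ensemble is the clocked kernel. Replacement now preserves the index, so $X_k$ and $X_k'$ both have the law of $(\omega,k)$. In the applications below, set $g_k=0$ at all indices other than $k$. The arguments then use only times in $[0,T]$, and use Eq. (6) only with $t=t'$.

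### A.2 PROOF OF THEOREM 4.1

**1. A path made of exact solutions.** If $X_k'=(\omega,j)$, set

$$w_n(k\tau+r)=u_\omega(j\tau+r)\qquad(0\le r<\tau,\ k<n),$$

and set $w_n(T)=v(X_n)$. This path takes values in $\mathcal K$ and satisfies Eq. (2) between observation times. At time $k\tau$, $0<k<n$, it jumps from $v(X_k)$ to $v(X_k')$. Hence, for all $s<t$,

$$E(w_n(t))-E(w_n(s))\le\int_s^tB(w_n(r))\,dr+2\rho_n,\tag{13}$$

where

$$\rho_n=\max_{\ell\le n}\Big|\sum_{k<\ell}\big[E(v(X_k'))-E(v(X_k))\big]\Big|.$$

**2. The defect vanishes.** Apply Lemma A.1 with $g_k=E\circ v$. Under (i), $E$ is Lipschitz in $L^1$, so we may take $\alpha_n=C\delta_n$.

Under (ii), let $Q$ denote cell averaging. Taylor's formula and the zero cell means of $v-Qv$ give

$$E(v)-E(Qv)=\int(\varphi-Q\varphi)\,\nabla\eta(Qv)\cdot(v-Qv)\,dx+O(\|v-Qv\|_2^2).$$

The right-hand side is $O(h_n\gamma_n+\gamma_n^2)$, so we may take $\alpha_n=C(h_n^2+\gamma_n^2)$.

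In both cases $n\alpha_n^2=o(1/\log n)$. For each $z>0$, the bound

$$\mathbb P(\rho_n\ge z)\le5n^{3/2}\exp\big(-z^2/(8n\alpha_n^2)\big)$$

is summable in $n$. Choose a countable set of nonnegative smooth functions $\varphi$ that is $C^1$-dense among all such functions. By Borel–Cantelli, almost surely $\rho_n\to0$ for every $\varphi$ in this set and every entropy pair. We work on that event.

**3. Compactness.** For the pairs $(\pm u_i,\pm F_i)$, Eq. (13) gives

$$\Big|\int\varphi\,\big(w_n(t)-w_n(s)\big)\,dx\Big|\le C_\varphi|t-s|+o(1),$$

uniformly in $s$ and $t$. These linear functionals separate the points of the compact set $\mathcal K$. For each $\varepsilon>0$, compactness therefore provides finitely many of them and a tolerance such that two points of $\mathcal K$ agreeing to that tolerance are within $\varepsilon$ in $L^1$. Consequently,

$$\lim_{r\to0}\,\limsup_{n\to\infty}\,\sup_{|t-s|\le r}\|w_n(t)-w_n(s)\|_1=0.\tag{14}$$

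From any subsequence, extract one that converges at a dense countable set of times. By Eq. (14), it converges uniformly to a continuous path $w$.

**4. Identification.** The functionals $E$ and $B$ are bounded and continuous on $L^1(\mathbb T^d;\mathcal V)$. Passing to the limit in Eq. (13) gives Eq. (2) for $w$, first for the chosen $\varphi$ and then for all $\varphi$ by density.

Finally, $\|\widehat Y_k-w_n(k\tau)\|_1\le\delta_n\to0$, where we may take $\delta_n=\gamma_n$ under (ii). By Eq. (14), the rollouts have the same uniform limit as $w_n$. The assertion about initial data follows from $\widehat Y_0=Y_0$. □

### A.3 PROOF OF THEOREM 4.2

Fix a target step $1\le\ell\le n$ and a center $c$ of the cover. For $0\le k\le\ell$, define

$$g_k(\omega,j)=\big\|u_\omega\big((j+\ell-k)\tau\big)-c\big\|_1.$$

Then $g_{k+1}(X_{k+1})=g_k(X_k')$, so the replacement errors telescope:

$$\sum_{k<\ell}\big[g_k(X_k')-g_k(X_k)\big]=\|v(X_\ell)-c\|_1-\|u(\ell\tau)-c\|_1.\tag{15}$$

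Two hidden states with the same observation have snapshots within $2\delta$ of each other. By Eq. (6), Lemma A.1 applies with $\alpha=L\delta$.

Let $z$ be the last term in Eq. (7). A union bound over the $n\mathcal N(\varepsilon)$ pairs $(\ell,c)$ shows that all the sums (15) are at most $z$ with probability at least $1-p$. On this event, choose $c$ within $\varepsilon$ of $u(\ell\tau)$. Then

$$\|\widehat Y_\ell-u(\ell\tau)\|_1\le\delta+\|v(X_\ell)-c\|_1+\varepsilon\le\delta+2\varepsilon+z.$$

This proves Eq. (7).

Uniformly bounded functions on a $d$-dimensional cube with variation at most $V$ satisfy $\log\mathcal N(\varepsilon)\le C\varepsilon^{-d}$ for $\varepsilon\le1$ (Dutta & Nguyen, 2018). Apply this to each component, and take $\varepsilon=h^{1/(d+2)}$ and $p=h$. The right-hand side of Eq. (7) is at most

$$C\Big(\varepsilon+\sqrt{h\varepsilon^{-d}}+\sqrt{h\log(1/h)}\Big)\le Ch^{1/(d+2)}.$$

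The error is always bounded, so the exceptional event contributes $O(h)$ to its expectation. This proves Eq. (8). □

### A.4 PROOF OF PROPOSITION 4.3

Consider pooled training. Replacement preserves $\pi$, so one full step of Eq. (10) sends $\pi$ to $\theta_\#\pi$. Iterating the identity in Eq. (9) gives

$$\pi=(1-\beta)\sum_{k\ge0}\beta^k\operatorname{Law}(X_k).$$

Since $(n+1)\beta^{1-n}\le en$, it follows that

$$\sum_{k<n}\operatorname{Law}(\widehat Y_k)\le en\operatorname{Law}(Y_J).$$

Under clocked training, the same sum equals $n\operatorname{Law}(Y_J)$.

By the chain rule, the relative entropy of the optimal rollout with respect to the learned rollout, each taken jointly with the test trajectory, is

$$\sum_{k<n}\mathbb E\,\mathrm{KL}\big(P_*(\widehat Y_k,\cdot)\,\|\,P(\widehat Y_k,\cdot)\big)\le en\kappa.$$

Pinsker's inequality bounds the total-variation distance by $\sqrt{en\kappa/2}$. A maximal coupling conditional on the test trajectory finishes the proof. □

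### A.5 PROOF OF THEOREM 5.1

**1. A random walk.** Divide the torus into $H=M^d$ cubes $C_1,\dots,C_H$ of side $1/M$. Each is a union of grid cells.

Consider the walk on $\{0,\dots,M\}^H$ that picks a coordinate uniformly and moves it to a uniformly chosen neighbor in $\{0,\dots,M\}$. It is reversible for the product law whose factors give weight $1/(2M)$ to each endpoint and $1/M$ to each interior point. Each step changes the parity of the coordinate sum.

Draw $a$ from the product law conditioned on an even sum, and let $a'$ be one step from $a$. By reversibility, given $a'$, the vector $a$ is distributed as one step from $a'$. Under the product law the coordinate parities are independent and fair. Since $H\ge2$, each individual coordinate of $a$ therefore keeps its stationary law.

**2. The ensemble.** Put

$$f_a=2\cdot\mathbf 1_{C_1}+M^{-2}\sum_{i=1}^Ha_i\mathbf 1_{C_i}.$$

Split every cell in half in the $x_1$ direction. Let $u_0=f_a$ on the right halves and $u_0=f_{a'}$ on the left halves.

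The first term of $f_a$ has variation at most $4d$, and the second at most $d$. The difference $u_0-f_a$ equals $\pm M^{-2}$ on $M^{d+1}$ slabs inside one cube and vanishes elsewhere. Its variation is at most $2+d$. Thus

$$\mathrm{TV}(u_0)\le8d,\qquad\|u_0-f_a\|_1=\|u_0-f_{a'}\|_1=h/2.$$

Observe $u(t,x)=u_0(x-te_1)$ at the center of the right half of each cell. Then

$$Y_{2i}=f_a(\cdot-ihe_1),\qquad Y_{2i+1}=f_{a'}(\cdot-ihe_1).$$

The observation error is at most $h/2+(h/2)\mathrm{TV}(u_0)\le5dh$.

**3. The optimal sampler.** The set $\{Y\ge2\}$ reveals the translation. The observation then reveals the coefficient vector, and the parity of that vector shows whether it is $a$ or $a'$. In either case, step 1 shows that the next vector is conditionally one step of the walk. Hence

$$\widehat Y_k=f_{A_k}\big(\cdot-\lfloor k/2\rfloor he_1\big),$$

where $(A_k)$ is the walk started at $a$. At $n=2/h$ the translation is trivial and $u(1)=u_0$.

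**4. The displacement.** Each coordinate $(A_k^i)_k$ is a stationary Markov chain. The function $\psi(r)=\cos(\pi r/M)$ has mean square $1/2$ and is an eigenfunction with eigenvalue

$$\mu=1-\frac{1-\cos(\pi/M)}H\in[0,1-2h].$$

Therefore

$$\mathbb E\big(\psi(A_n^i)-\psi(A_0^i)\big)^2=1-\mu^n\ge1-e^{-4}.$$

Since $(\psi(r)-\psi(r'))^2\le2\pi|r-r'|/M$, we obtain

$$\mathbb E\|\widehat Y_n-u(1)\|_1\ge M^{-d-2}\sum_{i=1}^H\mathbb E|A_n^i-A_0^i|-\frac h2\ge\frac{1-e^{-4}}{2\pi M}-\frac1{18M}\ge\frac1{10M}.$$

This proves (a).

**5. Cell averages.** Each difference $\Delta_k=v(X_k')-v(X_k)$ has zero mean on every cell and satisfies $\|\Delta_k\|_1\le C_dhV$. For a standard mollifier $\chi_r$, the zero means give

$$\|\chi_r*\Delta_k\|_1\le C_d\,h^2V/r.$$

The function $v(X_\ell)-u(\ell\tau)$ is a sum of translates of $\Delta_0,\dots,\Delta_{\ell-1}$, and its variation is at most $2V$. Thus

$$\|v(X_\ell)-u(\ell\tau)\|_1\le C_dV\big(r+nh^2/r\big).$$

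Take $r=h^{1/2}$ and add the observation error. This proves (b). □

**The threshold in Theorem 4.1.** Take the walk of step 1 with a single coordinate. Let $u\equiv a/M$, observed alternately as $a/M$ and $a'/M$, and let $n=M^2$. Then $\delta=1/M$, so $\delta^2n=1$. The rollout is $A_k/M$. By Donsker's theorem it converges in law to a reflected Brownian motion, whereas a spatially constant solution must be constant in time.

### A.6 PROOF OF THEOREM 5.2

**1. Explicit solutions.** Write $|x|$ for the distance from $x$ to $\mathbb Z$, and put $b=\sqrt2$. For $r\ge0$, define

$$W_c(t,r)=\begin{cases}r^2/(2t),&r<ct,\\ cr-c^2t/2,&r\ge ct.\end{cases}$$

For $0\le y\le1/8$ and $0<s\le1/64$, set

$$w^y=y+W_1\big(t,(|x|-y)_+\big),\qquad w^{y,s}=\min\big\{w^y,\ y-bs+W_b(t,|x+s|)\big\}.$$

Both are given by the Hopf–Lax formula for $w_t+w_x^2/2=0$, since that formula commutes with minima. Their derivatives $u^y$ and $u^{y,s}$ are therefore periodic entropy solutions, and $u^0(0)=U$.

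We use $u^{y,s}$ only with $y\le s$. Its initial values, from left to right, are then $-1,-b,b,0,1$, with the value $0$ absent if $y=0$. All these solutions have $|u|\le b$ and variation at most $4b+2<8$.

The inequality $W_b(t,r)\ge br-t$ shows that

$$w^y=w^{y,s}=|x|-t/2\quad\text{if }|x|\ge y+t\text{ and }(b-1)|x|\ge2bs+t/2.\tag{16}$$

At the origin,

$$w^y(t,0)=y,\qquad w^{y,s}(t,0)=y-\zeta(t,s),\qquad\zeta(t,s)=\begin{cases}t,&t\le s/b,\\ bs-s^2/(2t),&t>s/b.\end{cases}$$

Note that $0<\zeta(t,s)\le t$ for $t>0$.

Let $Q$ denote cell averaging and put $D=(\mathbf 1_{[-h,0)}-\mathbf 1_{[0,h)})/h$. If $t,y\le h/32$ and $s\le h/16$, then Eq. (16) applies at every nonzero grid point. Hence

$$Qu^y(t)=U+(y+t/2)D,\qquad Qu^{y,s}(t)=U+\big(y+t/2-\zeta(t,s)\big)D.\tag{17}$$

If also $s\ge h/20$, then $t\le s/b$, and the second coefficient is $y-t/2$. The two observations start at the same point and move in opposite directions.

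**2. Distinguishing later observations.** Define $Z(v)=\frac12-\int_0^{1/2}v\,dx$. This functional depends only on cell averages, and $Z(U+zD)=z$. Along our solutions,

$$Z=\tfrac12-w(t,\tfrac12)+w(t,0).$$

We need three facts.

- **(Z1)** $Z(u^y(t))=\frac12-W_1(t,\frac12-y)$ is strictly increasing in $t$. It equals $y+t/2$ as long as it is below $1/4$.
- **(Z2)** $Z(u^{y,s}(t))=y-t/2$ for $t\le s/b$.
- **(Z3)** For $t>s/b$, $Z(u^{y,s}(t))$ equals one of

$$\tfrac12-W_1(t,\tfrac12-y)-bs+\frac{s^2}{2t},\qquad\frac{1-b}2+t+bs+\frac{s^2}{2t},\qquad\frac12-\frac1{8t}+\frac s{2t},$$

according to the branch that is active at $x=1/2$. Each expression in (Z3) is a nonconstant polynomial in $s$ with leading coefficient $1/(2t)$.

**3. Multi-step training.** Fix a transcendental number $\varsigma\in(1/20,1/16)$ and put $s=\varsigma h$. Give probability $1/2$ to each of $u^0$ and $u^{0,s}$. Denote their observations by $Y_k^-$ and $Y_k^+$, respectively.

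At observation times, the polynomials in (Z3) have algebraic coefficients, and different times give different polynomials. Their values at $s$ are therefore transcendental and pairwise distinct. The values in (Z1) and (Z2) are rational and, for $k\ge1$, nonzero and pairwise distinct. Thus the only coincidence among all the observations is $Y_0^-=Y_0^+=U$.

Define $G(U)=U$ and $G(Y_k^\pm)=Y_{k+1}^\pm$ for $k\ge1$. By Eq. (17),

$$\tfrac12(Y_j^-+Y_j^+)=U\qquad(j\le R).$$

It follows that $G^j(Y_J)=\mathbb E[Y_{J+j}\mid Y_J]$ for every $j\le R$. This map minimizes each term of $\mathcal L_R$ separately. Every minimizer must do the same, and its first term forces $G(U)=U$. This proves (a).

**4. Input noise.** Keep this ensemble with $R=1$, so that $n=8N$ and $\lambda=\tau/h=1/32$. Let $\|\cdot\|$ be the Euclidean norm of the vector of cell values, and put $m_k=\min(k,n)$. We claim that

$$c\sqrt{m_k}\le\|Y_k^\pm-U\|\le C\sqrt{m_k}\qquad(k\ge1),\tag{18}$$

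with positive constants independent of $N$.

By Eq. (16), $Y_k^\pm-U$ has at most $Cm_k$ nonzero entries, all bounded. This gives the upper bound. By Cauchy–Schwarz, the lower bound follows once we know that $|Z(Y_k^\pm)|\ge c'm_kh$.

For $Y_k^-$, this is (Z1). For $Y_k^+$ with $k\le n$, Eq. (16) applies at $x=1/2$, so

$$\frac{Z(Y_k^+)}h=\begin{cases}-k\lambda/2,&k\lambda\le\varsigma/b,\\ k\lambda/2-b\varsigma+\varsigma^2/(2k\lambda),&k\lambda>\varsigma/b.\end{cases}$$

This sequence is independent of $N$, never vanishes, and is asymptotic to $k\lambda/2$. For $k>n$, the Hopf–Lax formula preserves the initial bound $0\le w^0-w^{0,s}\le(1+b)s$. Hence $Z(Y_k^+)\ge\frac18-\frac h6\ge\frac1{12}$. This proves Eq. (18).

The continuous minimizer with noisy input is

$$G(Y)=\frac{\sum_{k,\pm}\beta^ke^{-\|Y-Y_k^\pm\|^2/(2\sigma^2)}\,Y_{k+1}^\pm}{\sum_{k,\pm}\beta^ke^{-\|Y-Y_k^\pm\|^2/(2\sigma^2)}}.$$

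The two terms with $k=0$ cancel in the numerator of $G(Y)-U$. If $\|Y-U\|\le c/4$ and $k\ge1$, Eq. (18) gives

$$\|Y-Y_k^\pm\|^2-\|Y-U\|^2\ge\tfrac12\|Y_k^\pm-U\|^2\ge\tfrac12c^2m_k.$$

Keep only $k=0$ in the denominator, and use $\sum_{k\ge n}\beta^k\le2n$. We obtain

$$\|G(Y)-U\|\le C\sum_{k\ge1}k^{3/2}e^{-c^2k/(4\sigma^2)}.$$

The right-hand side is at most $c/4$ for $\sigma\le\sigma_0$, with $\sigma_0$ independent of $N$. The ball $\|Y-U\|\le c/4$ is therefore invariant. Since $\|Y-U\|_1\le h^{1/2}\|Y-U\|$, this proves (b).

**5. One ensemble for all meshes.** Put $h_j=4^{-j}$ and $\tau_j=h_j/32$, and let $s_j$ be uniform on $[h_j/20,h_j/16]$. For $0<\epsilon\le\min(1/5,\epsilon_0/2)$, define

$$y_j=\frac{\tau_j}2-\frac{\epsilon\sum_{i\ge j}2^{-i}\,\mathbb E\zeta(\tau_j,s_i)}{1-2\epsilon+2^{1-j}\epsilon}.\tag{19}$$

Since $0<\zeta(\tau_j,s_i)\le\tau_j$, we have $0<y_j<\tau_j/2$. As rational functions of $\epsilon$, the $y_j$ each have one pole, and these poles are distinct. Excluding countably many values of $\epsilon$, we may assume that every $y_j$ and every difference $y_i-y_j$ with $i\ne j$ is irrational.

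The ensemble is the following mixture, with $i$ ranging over the positive integers.

| Trajectory | Probability |
|---|---|
| $u^0$ | $1-2\epsilon$ |
| $u^{0,s_i}$ | $2^{-i}\epsilon$ |
| $u^{y_i}$ | $2^{-i-1}\epsilon$ |
| $u^{y_i,s_i}$ | $2^{-i-1}\epsilon$ |

Fix the mesh $h_j$. Because the $s_i$ have no atoms, the values in (Z3) equal $0$ or $y_j$ at an observation time with probability zero. Observation times are rational. By (Z1), (Z2), and the irrationality conditions, the following hold almost surely:

- $Z=0$ occurs only at time zero, on the trajectories $u^0$ and $u^{0,s_i}$;
- $Z=y_j$ occurs only at time zero, on the trajectories $u^{y_j}$ and $u^{y_j,s_j}$.

If $i\ge j$, Eq. (17) shows that $u^{0,s_i}$ has initial observation $U$. If $i<j$, then $s_i\ge h_j/5$, which gives $w^{0,s_i}(0,-h_j)<h_j$. Since $w^{0,s_i}(0,0)=0$, its initial observation differs from $U$.

We have now identified all the training inputs equal to $U$. Averaging their successors by Eq. (17), and using Eq. (19), gives

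$$G_*(U)=U+y_jD.$$

The training inputs equal to $U+y_jD$ come from $u^{y_j}$ and $u^{y_j,s_j}$, which have equal weights. Their successors are $U+(y_j\pm\tau_j/2)D$. Hence

$$G_*(U+y_jD)=U+y_jD.$$

The rollout stops after one step, at distance $2y_j<h_j$ from $U$. This proves (c).

Finally, $\|u^0(1/4)-U\|_1=1/4$, and $L^1$ contraction gives $\|u^{0,s}(t)-u^0(t)\|_1=O(h)$ for the trajectory used in (a) and (b). The error at time $T$ therefore tends to $1/4$ in all three cases. □
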